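\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\def\H{\mathcal{H}}
\def\P{\mathcal{P}}
\def\S{\mathfrak{S}}
\def\T{\mathfrak{T}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\jump}{\mathrm{dj}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{On discontinuity jumps of the squashed entanglement and their behaviour under local operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The loss of the quantum conditional mutual information under local channels is known to be lower semicontinuous. We ask whether this property survives the infimum over extensions that defines the squashed entanglement. For sequences of multipartite states whose limit has finite mutual information we prove that local operations do not increase the discontinuity jump of the squashed entanglement. The loss under local channels is lower semicontinuous along every such sequence with bounded output entanglement. In particular, Shirokov's conjecture that local operations preserve convergence of the squashed entanglement holds at all limit states with finite mutual information. The same is proved for the c-squashed entanglement, and for the entanglement of formation if it is finite at the limit state.\smallskip

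If bipartite states $\rho^n$ converge to a state $\rho^0$ with at least one finite marginal entropy, we determine the jump exactly: for each of the three measures it is the upper limit of the entanglement of the operators $(\sqrt{\rho^n}-\sqrt{\rho^0})^2$. This formula fails for general limit states.\smallskip

The main tool is a dimension-free restriction on locking. When a state of rank $k$ is mixed with weight $p$ into an arbitrary state, each of these measures deviates from affinity by $O(\sqrt{p}\,\log(k+1))$, with a constant depending only on the number of parties.
\end{abstract}

\tableofcontents

\section{Introduction}

The squashed entanglement of a bipartite state is obtained from the quantum conditional mutual information (QCMI) by the formula
$$
E_{sq}(\rho_{AB})=\tfrac12\inf_{\rho_{ABC}}I(A\!:\!B|C)_{\rho},
$$
in which $\rho_{ABC}$ runs over all extensions of $\rho_{AB}$ \cite{CW,Tucci}. Restricting the class of extensions gives the c-squashed entanglement $E_{csq}$ \cite{Yang} and the entanglement of formation $E_F$ \cite{BDSW}. Let $E$ be one of these measures. In infinite dimensions $E$ is not continuous. Following \cite{DJ}, we describe its behaviour along a sequence $\rho^n\to\rho^0$ with $E(\rho^0)<+\infty$ by the \emph{discontinuity jump}
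$$
\jump\{E(\rho^n)\}\doteq\limsup_{n\to+\infty}E(\rho^n)-E(\rho^0).
$$

Shirokov \cite{LSC} proved that the loss of QCMI under local channels is a lower semicontinuous function of the state and of the channels. Hence local channels cannot enlarge a jump of QCMI. He applied this to the squashed entanglement \cite[Propositions 4 and 5]{LSC}, but the hypothesis there is convergence of the \emph{mutual information} of the input states. This hypothesis can be destroyed by purely classical correlations.

It is natural to ask whether the property itself survives the infimum over extensions. \emph{Is the loss of entanglement $E(\rho)-E(\Phi_A\otimes\Phi_B(\rho))$ lower semicontinuous? Can the jump of $E$ be identified with the entanglement of some part of the state?}

As far as we know, only the case of zero jump has been discussed. It was conjectured in \cite[Section 5]{SE} that local operations preserve local continuity of $E_{sq}$, and a weak form of this was proved there, again under convergence of the mutual information. Upper bounds on the jumps of $E_{sq}$, $E_{csq}$ and $E_F$ are given in \cite{DJ}, and sufficient conditions for convergence are given in \cite{SE,LSC,Rev}.

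There are two obstacles. The loss of QCMI is a sum of conditional mutual informations by the chain rule, whereas the loss of $E$ is a difference of two unrelated infima. Also, the general approximation technique of \cite{Rev,Dini} requires concavity up to a dimension-independent error. Our three measures do not have this property, because they are lockable \cite{HHHO,CW2}: an equal mixture of two highly entangled states may be separable.

In Section 3 we show that such locking requires \emph{both} states to have high rank. For bipartite states $\tau$ and $\sigma$ with $\rank\tau\le k$ we prove that
$$
pE(\tau)+(1-p)E(\sigma)\le E(p\tau+(1-p)\sigma)+7\sqrt{p}\,\bigl(3+\log(k+1)\bigr).
$$
Nothing is assumed about $\sigma$ or about the marginals of $\tau$.

In Section 4 we use this inequality to split the entanglement of a converging sequence. If $\rho^0$ has finite mutual information and $E(\rho^0)<+\infty$, then $E(\rho^n)$ is asymptotically the sum of $E(\rho^0)$ and the entanglement of a ``tail'' of $\rho^n$. For $E_{sq}$ and $E_{csq}$ the second assumption follows from the first.

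In Section 5 we deduce, under the same assumptions on $\rho^0$, that
$$
\jump\{E(\Phi^n_A\otimes\Phi^n_B(\rho^n))\}\le\jump\{E(\rho^n)\}
$$
for arbitrary strongly converging local operations. We also prove lower semicontinuity of the loss under local channels, provided that the output entanglement stays bounded or the limit output has finite marginal entropies.

Section 6 contains applications. The first is the conjecture from \cite{SE} for all limit states with finite mutual information. Another is the exact formula
\begin{equation}\label{intro-BL}
\jump\{E(\rho^n)\}=\limsup_{n\to+\infty}E\Bigl(\bigl(\sqrt{\rho^n}-\sqrt{\rho^0}\bigr)^2\Bigr),
\end{equation}
where $E$ is extended to positive operators by homogeneity. It holds, in particular, if $H(\rho^0_A)$ or $H(\rho^0_B)$ is finite, and it then gives a necessary and sufficient condition for convergence of $E$. Formula (\ref{intro-BL}) is an analogue of the Brezis--Lieb lemma \cite{BL}, by which $\|f_n\|_p^p=\|f\|_p^p+\|f_n-f\|_p^p+o(1)$ for a bounded sequence in $L^p$ converging to $f$ almost everywhere.

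The theorems are proved for any number of parties. For limit states with infinite mutual information formula (\ref{intro-BL}) can fail (Example \ref{ex-fail}), and we do not settle the conjecture from \cite{SE} in that case.

\section{Preliminaries}

\subsection{Extended QCMI}

All Hilbert spaces are separable and logarithms are natural. We write $\S(\H)$ for the set of states, $\T_+(\H)$ for the cone of positive trace class operators, and $P^\perp=\one-P$ for a projector $P$. A \emph{quantum operation} is a completely positive trace-non-increasing map, and a \emph{channel} is a trace-preserving operation. Operations $\Phi^n$ converge \emph{strongly} to $\Phi^0$ if $\Phi^n(\rho)\to\Phi^0(\rho)$ in trace norm for every state $\rho$.

Every function $f$ of a state, including the von Neumann entropy $H$, is extended to $\T_+(\H)$ by $f(c\rho)=cf(\rho)$ and $f(0)=0$. The extended entropy is monotone with respect to the operator order. The extended Shannon entropy is
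$$
S(p_1,\dots,p_r)=\sum_i\eta(p_i)-\eta\Bigl(\sum_ip_i\Bigr),\qquad \eta(t)=-t\log t .
$$
It is continuous, is nondecreasing in each argument and obeys the grouping rule. Also $S(p_1,p_2)\le2\sqrt{p_1(p_1+p_2)}$. An inequality containing differences of possibly infinite terms is understood with the subtracted terms moved to the other side.

Throughout, $A=A_1\dots A_m$ with $m\ge2$. We use the extension of
$$
I(A_1\!:\!\dots\!:\!A_m|C)=\sum_iH(A_i|C)-H(A|C)
$$
to infinite dimensions constructed in \cite{CMI}. Denote it briefly by $J$. It has the following properties \cite{CMI}, \cite[Section 3]{LSC}.
\begin{itemize}
\item[(Q1)] $J$ is nonnegative, lower semicontinuous and nonincreasing under channels on the systems $A_i$. If $P^k=P_1^k\otimes\dots\otimes P_m^k$, where the $P^k_i$ are finite rank projectors on $\H_{A_i}$ converging strongly to $\one$, then $J(P^k\omega P^k)\to J(\omega)$.
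\item[(Q2)] $J=\sum_{i=2}^mI(A_i\!:\!A_1\dots A_{i-1}|C)$ for any ordering of the parties. The tripartite QCMI $I(X\!:\!Y|Z)$ obeys the chain rule, does not exceed $2H(X)$, and is continuous if $X$ is finite-dimensional.
\item[(Q3)] For $\omega,\omega'\in\T_+(\H_{AC})$ and $S=S(\Tr\omega,\Tr\omega')$ we have
$$
-S\le J(\omega+\omega')-J(\omega)-J(\omega')\le(m-1)S .
$$
\end{itemize}
We call the limit procedure in (Q1) \emph{truncation}. It extends (Q3) from finite values of $J$ to arbitrary ones. For trivial $C$ the function $J$ is the mutual information $H(\rho\,\|\,\rho_{A_1}\otimes\dots\otimes\rho_{A_m})$, which we denote by $I(\rho)$.

\subsection{Three entanglement measures}

For $\sigma\in\T_+(\H_A)$ consider the infimum of $\frac12J$ over a class of extensions of $\sigma$.
\begin{itemize}
\item All extensions give $E_{sq}(\sigma)$ \cite{CW,AHS,Yang}.
\item The extensions $\sum_z\sigma_z\otimes\pr{z}$ with countably many $z$, at which $J=\sum_zI(\sigma_z)$, give $E_{csq}(\sigma)$.
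\item Such extensions with $\rank\sigma_z\le1$ give $E_F(\sigma)$. For $m=2$ this is the usual entanglement of formation, whose discrete and continuous versions coincide \cite{MSZ}.
\end{itemize}
Clearly $E_{sq}\le E_{csq}\le\min\{E_F,\frac12I\}$. From now on $E$ is any one of these measures. We use their convexity and their monotonicity under selective local operations \cite{BDSW,CW,Yang,SE,LSC} in the following form.
\begin{itemize}
\item[(E1)] $E(\sigma+\tau)\le E(\sigma)+E(\tau)$.
\item[(E2)] $\sum_zE(\Phi_z(\sigma))\le E(\sigma)$ for finitely many operations $\Phi_z$ on one party whose sum is a channel.
\end{itemize}
Hence $E$ is invariant under local isometries, and it is additive on finite direct sums whose terms are singled out by local projective measurements. Put
$$
\S_E\doteq\{\rho\in\S(\H_A)\,|\,I(\rho)<+\infty,\ E(\rho)<+\infty\}.
$$
For $E_{sq}$ and $E_{csq}$ this is simply the set of states with finite mutual information. Local channels preserve membership in $\S_E$.

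It is convenient to work with purifications. For a vector $x\in\H_{AR}$, not necessarily normalized, $E(x)$ and $I(x)$ denote the values at $\Tr_R\pr{x}$, and $H_X(x)$ is the entropy of the marginal of $\pr{x}$ on $X$. For a channel $\Lambda:R\to C$ put
$$
q_\Lambda(x)=\tfrac12J(\id_A\otimes\Lambda(\pr{x})),\qquad M(x)=\sup_\Lambda q_\Lambda(x),
$$
the supremum being over all channels. Then $E(x)=\inf_\Lambda q_\Lambda(x)$, where $\Lambda$ runs, respectively, over all channels, over all discrete measurements, or over all discrete measurements with rank one effects. These classes do not depend on $x$.

If $A$ is finite-dimensional, then
\begin{equation}\label{ident}
2q_\Lambda(x)=I(x)+I(A\!:\!C)-\sum_{i=1}^mI(A_i\!:\!C).
\end{equation}
For arbitrary $A$ and every $j$ we have
\begin{equation}\label{M-bounds}
M(x)\le\sum_{i\ne j}H_{A_i}(x),\qquad M(x)\le\tfrac12I(x)+H_R(x).
\end{equation}
The first bound follows from (Q2). The second follows from (\ref{ident}) and truncation, since $I(A\!:\!C)\le2H_A(x)=2H_R(x)$ and $H_R(P^kx)\le H_R(x)$.

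If $\rho^n\to\rho^0$ in $\T_+(\H_A)$, then $\sqrt{\rho^n}\to\sqrt{\rho^0}$ in the Hilbert--Schmidt norm \cite{PS}. Regarded as vectors, these square roots are converging purifications. Their difference purifies $(\sqrt{\rho^n}-\sqrt{\rho^0})^2$.

For sequences in $[0,+\infty]$ we write $\alpha_n\lesssim\beta_n$ if there are positive $\varepsilon_n\to0$ such that
$$
\alpha_n\le(1+\varepsilon_n)\beta_n+\varepsilon_n\quad\textrm{for all large }n.
$$
We write $\alpha_n\simeq\beta_n$ if also $\beta_n\lesssim\alpha_n$. These relations are transitive and can be added. If $\alpha_n\simeq\beta_n$, the two sequences have the same upper limit. If this limit is finite, then $\alpha_n-\beta_n\to0$.

\section{Mixing with a state of low rank}

Put $\kappa(k)=3+\log(k+1)$. The following theorem is an approximate converse to (E1).

\begin{theorem}\label{th-mix}
Let $\sigma,\tau\in\T_+(\H_A)$ and $\rank\tau\le k$. Then
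$$
E(\sigma)+\max\{E(\tau),\tfrac12I(\tau)\}\le E(\sigma+\tau)+(2m+3)\,\kappa(k)\sqrt{\Tr\tau\,\Tr(\sigma+\tau)}.
$$
\end{theorem}

The logarithmic dependence on $k$ cannot be improved.

\begin{example}\label{ex-flower}
Let $m=2$, $\H_{A_1}=\H_{A_2}=\mathbb{C}^k\otimes\mathbb{C}^2$, and let $F$ be the unitary Fourier matrix of size $k$. Let $\varrho_\pm$ be the uniform mixture of the $k$ orthonormal vectors
$$
\frac1{\sqrt2}\Bigl(|r,0\rangle|r,0\rangle\pm\sum_{i=1}^kF_{ri}\,|i,1\rangle|i,1\rangle\Bigr),\qquad r=1,\dots,k .
$$
These ``flower states'' have rank $k$, have orthogonal supports and differ by a local unitary. The operator $\varrho_++\varrho_-$ is diagonal in a product basis, so $E(\varrho_++\varrho_-)=0$. On the other hand, $E(\varrho_\pm)\ge E_{sq}(\varrho_\pm)=\frac12\log k+\log2$ by \cite{CW2}.
\end{example}

\emph{Proof of Theorem \ref{th-mix}.} Take purifications $x$ of $\sigma$ and $y$ of $\tau$ with orthogonal supports in $R$. Then $x+y$ purifies $\sigma+\tau$. Put $u=\|y\|\,\|x+y\|$, which is the square root in the statement.

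Assume first that $A$ is finite-dimensional. Let $\Lambda:R\to C$ be a channel with Stinespring isometry $V:\H_R\to\H_{CD}$. The difference of the vectors $V(x+y)$ and $Vx$ has Schmidt rank at most $k$ with respect to $A|CD$. Apply Lemma \ref{l-mi} below to the last $m+1$ terms of (\ref{ident}), and apply (Q3) to the first term. We obtain
\begin{align*}
2q_\Lambda(x+y)-2q_\Lambda(x)&\ge I(\sigma+\tau)-I(\sigma)-4(m+1)\kappa(k)u\\
&\ge I(\tau)-2u-4(m+1)\kappa(k)u,
\end{align*}
that is,
\begin{equation}\label{mix-q}
q_\Lambda(x)+\tfrac12I(y)\le q_\Lambda(x+y)+\bigl(2(m+1)\kappa(k)+1\bigr)u .
\end{equation}

Truncation preserves orthogonality of the supports in $R$, and it increases neither the norms nor the Schmidt rank. So (\ref{mix-q}) holds for arbitrary $A$. Taking the infimum over the class defining $E$, we may replace $q_\Lambda$ by $E$ in (\ref{mix-q}). Finally, $E(\tau)\le\frac12I(\tau)+u\log k$ by (\ref{M-bounds}), and $1+\log k\le\kappa(k)$. $\square$\medskip

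For a nonzero vector $x$ in a finite-dimensional space $\H_{XY}$ put
$$
\Omega_Xx=-(\log\varrho_X\otimes\one)x,\qquad \varrho=\pr{x}/\|x\|^2,
$$
with the logarithm taken on the support, and put $\Omega_X0=0$. This homogeneous nonlinear map is the matrix version of the Kalton--Peck map. Inequality (\ref{KP}) below is the counterpart of the duality estimate in \cite{KP}.

\begin{lemma}\label{l-KP}
Let $x,x'\in\H_{XY}$, $y=x'-x$ and $r=\max\{\|x\|,\|x'\|\}$. Then
$$
\bigl|H_X(x')-H_X(x)-\re\langle x+x'|\Omega_Xy\rangle\bigr|\le4r\|y\| .
$$
\end{lemma}

\emph{Proof.} We first show that for all vectors $f$ and $g$
\begin{equation}\label{KP}
|\langle\Omega_Xf|g\rangle-\langle f|\Omega_Xg\rangle|\le2\|f\|\,\|g\| .
\end{equation}
By homogeneity we may take unit vectors. Let $f=\sum_is_i\,u_i\otimes v_i$ and $g=\sum_jt_j\,u'_j\otimes v'_j$ be their Schmidt decompositions. The difference in (\ref{KP}) equals
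$$
\sum_{i,j}s_it_j\log(t_j^2/s_i^2)\,c_{ij},\qquad c_{ij}=\langle u_i|u_j'\rangle\langle v_i|v'_j\rangle .
$$
The geometric mean does not exceed the logarithmic mean, so
$$
st\,|\log(t^2/s^2)|\le|t^2-s^2|\le s^2+t^2 .
$$
By the Cauchy--Schwarz and Bessel inequalities, all row and column sums of the matrix $(|c_{ij}|)$ are at most $1$. This proves (\ref{KP}).

Let $x_t=x+ty$ for $t\in[0,1]$, so that $\|x_t\|\le r$. The function $t\mapsto H_X(x_t)$ is continuous. Outside a finite set of values of $t$ the rank of $\Tr_Y\pr{x_t}$ is constant, and there
$$
\frac{d}{dt}H_X(x_t)=2\re\langle\Omega_Xx_t|y\rangle .
$$
By (\ref{KP}) this derivative differs from $2\re\langle x_t|\Omega_Xy\rangle$ by at most $4r\|y\|$. It remains to integrate over $t$, using $\int_0^12x_t\,dt=x+x'$. $\square$\medskip

In Lemma \ref{l-KP} the logarithm is taken only of a marginal of the \emph{difference} $y$. This gives a continuity bound in which the rank of the difference replaces the dimension.

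\begin{lemma}\label{l-mi}
Let $A$ be finite-dimensional and let $X$ be $A$ or a subsystem of $A$. Let $x,x'\in\H_{ACD}$ be such that $y=x'-x$ has Schmidt rank at most $k$ with respect to $A|CD$. Then
$$
|I(X\!:\!C)_{x'}-I(X\!:\!C)_x|\le4\kappa(k)\,\|y\|\max\{\|x\|,\|x'\|\}.
$$
\end{lemma}

\emph{Proof.} Projectors on $C$ and $D$ do not increase the Schmidt rank, and $I(X\!:\!C)$ is continuous. So we may assume that $C$ and $D$ are finite-dimensional. Put $Ly=\Omega_Xy+\Omega_Cy-\Omega_{XC}y$. Three applications of Lemma \ref{l-KP} give
$$
|I(X\!:\!C)_{x'}-I(X\!:\!C)_x|\le2r\|Ly\|+12r\|y\| .
$$
It therefore suffices to show that $\|Ly\|\le2\log(k+1)$ when $\|y\|=1$.

Let $\varrho=\pr{y}$, and take spectral decompositions
$$
\alpha\doteq\varrho_{XC}=\sum_i\lambda_i\pr{e_i},\qquad\beta\doteq\varrho_X\otimes\varrho_C=\sum_j\mu_j\pr{f_j}.
$$
As in \cite{NS}, consider the random variable $\ell=\log(\lambda_i/\mu_j)$ under the probability distribution $\lambda_i|\langle e_i|f_j\rangle|^2$. Then
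$$
\|Ly\|^2=\|(\log\alpha-\log\beta)\sqrt\alpha\|_2^2=\mathbb{E}\,\ell^2 .
$$
We have $\mathbb{E}e^{-\ell/2}=\Tr\sqrt\alpha\sqrt\beta\le1$. The quasi-entropy $\Tr\alpha^{3/2}\beta^{-1/2}$ does not increase when a channel is applied to both arguments \cite{Petz}. Hence
$$
\mathbb{E}e^{\ell/2}=\Tr\alpha^{3/2}\beta^{-1/2}\le\langle y|(\varrho_A\otimes\varrho_{CD})^{-1/2}|y\rangle=\rank\varrho_A\le k .
$$
The function $t\mapsto\cosh(\sqrt t/2)$ is convex on $[0,+\infty)$, so Jensen's inequality gives
$$
\tfrac12e^{\|Ly\|/2}\le\cosh(\|Ly\|/2)\le\mathbb{E}\cosh(\ell/2)\le\tfrac12(k+1).\qquad\square
$$

\section{Splitting of entanglement along a converging sequence}

\subsection{Two cutoffs}

Fix a unit vector $\psi_0\in\H_{AR}$ with marginals $\rho^0_X$. For $X=A_1,\dots,A_m,R$ let $N_X$ be the observable equal to $\lceil-\log\rho_X^0\rceil$ on the support of $\rho^0_X$ and to $+\infty$ on its kernel. These observables act on different systems. So in the state $\psi_0$ they have a joint distribution $\mathbb{P}$, under which they are almost surely finite.

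Put $N=N_{A_1}+\dots+N_{A_m}$. For an integer $s\ge1$ let $\Pi(s)$ be the projector on $\H_A$ corresponding to the event $N\le s$. Let $K(s)$ be the projector on $\H_R$ corresponding to $N_R\le s$. A state has at most $e^s$ eigenvalues not less than $e^{-s}$. Together with the first bound in (\ref{M-bounds}) this gives
\begin{equation}\label{ranks}
\rank K(s)\le e^s,\qquad M(\Pi(s)x)\le(m-1)\,s\,\|\Pi(s)x\|^2\quad\forall x\in\H_{AR}.
\end{equation}

Cutting a vector by $K(s)$ gives an upper bound on $E$, by (E1). Cutting it by $\Pi(s)$ will give a lower bound, provided that the parties can measure $\Pi(s)$ by exchanging little information. The mismatch between the two cutoffs is
$$
\beta(s)=\|\Pi(s)K(s)^\perp\psi_0\|^2+\|\Pi(s)^\perp K(s)\psi_0\|^2 .
$$

To describe the exchanged information, call a finite family $\P$ of product projectors on $\H_A$ a \emph{local partition} if it is obtained from $\{\one\}$ by finitely many steps of the following kind: choose a member $P_1\otimes\dots\otimes P_m$, write one of its factors as a finite sum of orthogonal projectors, and replace the member by the resulting terms. Put
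$$
S_\P(x)=S\bigl(\{\|Px\|^2\}_{P\in\P}\bigr).
$$

\begin{lemma}\label{l-cut}
Let $I(\psi_0)<+\infty$. There are local partitions $\P(s)$ such that $\Pi(s)$ is a sum of members of $\P(s)$ and
$$
\liminf_{s\to+\infty}\bigl[s\beta(s)+S_{\P(s)}(\psi_0)\bigr]=0 .
$$
\end{lemma}

\emph{Proof.} Let $\psi_0=\sum_i\sqrt{\lambda_i}\,e_i\otimes e_i'$ be the Schmidt decomposition with respect to $A|R$. Let $\{f_j\}$ be the product of eigenbases of the states $\rho^0_{A_1},\dots,\rho^0_{A_m}$, and let $\mu_j$ be the corresponding products of eigenvalues. Measuring $R$ in $\{e_i'\}$ and $A$ in $\{f_j\}$ gives the outcome $(i,j)$ with probability $\lambda_i|\langle e_i|f_j\rangle|^2$. This outcome determines all the $N_X$.

The variable $\ell=\log(\lambda_i/\mu_j)$ satisfies $\mathbb{E}e^{-\ell}\le1$, so its negative part has mean at most $1$. Also $\mathbb{E}\ell=I(\psi_0)$ and $|N-N_R|\le|\ell|+m$. Now $\beta(s)$ is the probability that exactly one of $N$ and $N_R$ is at most $s$. Hence
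$$
\sum_s\beta(s)\le\mathbb{E}|N-N_R|\le I(\psi_0)+2+m .
$$
Let $N_*=\max_iN_{A_i}$ and $\gamma(s)=\mathbb{P}(s/m<N_*\le s)$. Then
$$
\sum_s\frac{\gamma(s)}s=\mathbb{E}\sum_{N_*\le s<mN_*}\frac1s\le m-1 .
$$
Since the series $\sum_{s\ge2}(s\log s)^{-1}$ diverges, these two estimates imply
\begin{equation}\label{good-s}
\liminf_{s\to+\infty}\,\bigl(s\beta(s)+\gamma(s)\bigr)\log s=0 .
\end{equation}

We build $\P(s)$ in two stages. First, split each party according to which of the intervals $[0,s/m]$, $(s/m,s]$, $(s,+\infty]$ contains $N_{A_i}$. On the cell where all values lie in the first interval we have $N\le s$. On the cells where some value lies in the third interval we have $N>s$. The remaining cells have total probability $\gamma(s)$. Second, split each remaining cell according to the exact values of all the $N_{A_i}$. This gives at most $(s+1)^m$ pieces per cell.

Thus $\Pi(s)$ is a sum of members of $\P(s)$. The first stage has at most $3^m$ cells, and the probability of one of them tends to $1$. By the grouping rule,
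$$
S_{\P(s)}(\psi_0)\le o(1)+m\,\gamma(s)\log(s+1)\quad\textrm{as }s\to+\infty .
$$
The claim now follows from (\ref{good-s}). $\square$

\subsection{The splitting theorem}

Let $I(\psi_0)<+\infty$, and let vectors $\psi_n\in\H_{AR}$, not necessarily normalized, converge to $\psi_0$. For fixed $s$ the function $S_{\P(s)}$ is continuous. So, by moving slowly enough along a subsequence provided by Lemma \ref{l-cut}, we can choose integers $s_n\to+\infty$ such that
\begin{equation}\label{choice}
s_n\beta(s_n)+s_n\|\psi_n-\psi_0\|+S_{\P(s_n)}(\psi_0)+S_{\P(s_n)}(\psi_n)\to0 .
\end{equation}
This choice does not depend on $E$. Put $\Pi_n=\Pi(s_n)$, and note that $\Pi_n\psi_n\to\psi_0$.

\begin{theorem}\label{th-split}
Let $\psi_n\to\psi_0$, where $\psi_0$ purifies a state $\rho^0\in\S_E$, and let $s_n\to+\infty$ satisfy (\ref{choice}).\smallskip

\noindent{\rm A)} We have
$$
E(\psi_0)+E(\Pi_n^\perp\psi_n)\le E(\psi_n)+o(1)\quad\textrm{and}\quad E(\psi_n)\lesssim E(\psi_0)+E(\Pi_n^\perp\psi_n).
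$$

\noindent{\rm B)} If all the entropies $H(\rho^0_{A_i})$ are finite, then
$$
E(\psi_n)\le E(\psi_0)+E(\Pi_n^\perp\psi_n)+o(1).
$$
\end{theorem}

In terms of operators $\rho^n\in\T_+(\H_A)$ converging to $\rho^0\in\S_E$, part A gives
\begin{equation}\label{tail}
\liminf_{n\to+\infty}E(\rho^n)\ge E(\rho^0),\qquad\jump\{E(\rho^n)\}=\limsup_{n\to+\infty}E(\Pi_n^\perp\rho^n\Pi_n^\perp).
\end{equation}

We call a sequence of vectors $y_n$ \emph{negligible} if $\|y_n\|\to0$ and $M(y_n)\to0$. The proof uses Lemmas \ref{l-part} and \ref{l-negl}, which are stated and proved after it.\smallskip

\emph{Proof.} A) Put $K_n=K(s_n)$ and $w_n=\psi_n-\psi_0$. Write $\psi_n=a_n+b_n+c_n+d_n$, where
$$
a_n=\Pi_nK_n\psi_n,\quad b_n=\Pi_nK_n^\perp\psi_n,\quad c_n=\Pi_n^\perp K_n\psi_n,\quad d_n=\Pi_n^\perp K_n^\perp\psi_n .
$$
Write also $c_n=c_n^0+v_n$, where $c_n^0=\Pi_n^\perp K_n\psi_0$ and $v_n=\Pi_n^\perp K_nw_n$. By (\ref{choice}),
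\begin{equation}\label{small}
s_n\bigl(\|b_n\|^2+\|c_n\|^2+\|c_n^0\|^2+\|v_n\|\bigr)\to0 .
\end{equation}

\emph{Step 1: negligible terms.} Let $\Lambda$ be a fixed channel with $q_\Lambda(\psi_0)<+\infty$. Lemma \ref{l-part} gives
$$
q_\Lambda(\Pi_n^\perp\psi_0)\le q_\Lambda(\psi_0)-q_\Lambda(\Pi_n\psi_0)+o(1).
$$
Hence $q_\Lambda(\Pi_n^\perp\psi_0)\to0$ by the lower semicontinuity of QCMI. Since $\rho^0\in\S_E$, this applies to the channel with trivial output and to some channel in the class defining $E$. Therefore
\begin{equation}\label{tail0}
I(\Pi_n^\perp\psi_0)\to0,\qquad E(\Pi_n^\perp\psi_0)\to0 .
\end{equation}

The marginal of $c_n^0$ on $A$ is dominated by that of $\Pi_n^\perp\psi_0$. So $I(c_n^0)\to0$ by (Q3) and (\ref{tail0}). Moreover, $H_R(c_n^0)\le s_n\|c_n^0\|^2\to0$. By the second bound in (\ref{M-bounds}), the sequence $c_n^0$ is negligible. The sequences $b_n$ and $\Pi_nw_n$ are negligible by (\ref{ranks}), (\ref{choice}) and (\ref{small}).\smallskip

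\emph{Step 2: the lower bound.} The error in Lemma \ref{l-part} does not depend on $\Lambda$. Hence
\begin{equation}\label{low0}
E(\Pi_n\psi_n)+E(\Pi_n^\perp\psi_n)\le E(\psi_n)+o(1).
\end{equation}
Put $e_n=E(\Pi_n\psi_0)$. The same argument for $\psi_0$ gives $e_n\le E(\psi_0)+o(1)$, so $e_n$ is bounded. Since $\Pi_n\psi_n=\Pi_n\psi_0+\Pi_nw_n$ and $a_n=\Pi_n\psi_n-b_n$, Lemma \ref{l-negl} yields
\begin{equation}\label{head}
E(\Pi_n\psi_n)=e_n+o(1),\qquad E(a_n)=e_n+o(1).
\end{equation}

\emph{Step 3: the upper bound.} The vectors $K_n\psi_n=a_n+c_n$ and $K_n^\perp\psi_n=b_n+d_n$ have orthogonal supports in $R$. So (E1) gives $E(\psi_n)\le E(a_n+c_n)+E(b_n+d_n)$. By monotonicity of $S$, the value of $S_{\P(s_n)}$ at each of these two vectors is at most $S_{\P(s_n)}(\psi_n)$. Applying Lemma \ref{l-part} to both, we obtain
\begin{equation}\label{up0}
\begin{aligned}
E(\psi_n)&\le E(a_n)+M(c_n)+M(b_n)+E(d_n)+o(1)\\
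&\le e_n+M(c_n)+E(d_n)+o(1).
\end{aligned}
\end{equation}

We must now recombine $c_n$ and $d_n$, and this is the point at which locking could occur. By Lemma \ref{l-negl}, (\ref{M-bounds}) and (\ref{ranks}),
$$
M(c_n)\simeq M(v_n)\le\tfrac12I(v_n)+s_n\|v_n\|^2 .
$$
The vectors $v_n$ and $d_n$ have orthogonal supports in $R$, and the marginal of $v_n$ on $A$ has rank at most $e^{s_n}$. So Theorem \ref{th-mix} gives
$$
\tfrac12I(v_n)+E(d_n)\le E(v_n+d_n)+(2m+3)(4+s_n)\|v_n\|\,\|v_n+d_n\| .
$$
The last term tends to zero by (\ref{small}). Since $v_n+d_n=\Pi_n^\perp\psi_n-c_n^0$, Lemma \ref{l-negl} shows that $E(v_n+d_n)\simeq E(\Pi_n^\perp\psi_n)$. Substituting into (\ref{up0}), we get
\begin{equation}\label{up1}
E(\psi_n)\lesssim e_n+E(\Pi_n^\perp\psi_n).
\end{equation}

\emph{Step 4: the limit of $e_n$.} The constant sequence $\psi_0$ satisfies (\ref{choice}) with the same $s_n$. For this sequence, (\ref{up1}) and (\ref{tail0}) give $E(\psi_0)\le e_n+o(1)$. Together with Step 2 this shows that $e_n\to E(\psi_0)$. Part A now follows from (\ref{low0}), (\ref{head}) and (\ref{up1}).\smallskip

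B) In this case $\mathbb{E}N\le m+\sum_iH(\rho^0_{A_i})<+\infty$, so $s\,\mathbb{P}(N>s)\to0$. With (\ref{choice}) this gives $s_n\|\Pi_n^\perp\psi_n\|^2\to0$. We can therefore apply (\ref{M-bounds}) and Theorem \ref{th-mix} directly to $c_n$ and $d_n$:
$$
M(c_n)+E(d_n)\le E(\Pi_n^\perp\psi_n)+s_n\|c_n\|^2+(2m+3)(4+s_n)\|\Pi_n^\perp\psi_n\|^2 .
$$
The last two terms tend to zero, and the claim follows from (\ref{up0}). $\square$

\begin{lemma}\label{l-part}
Let $\Pi$ be a sum of members of a local partition $\P$. Then for every $x\in\H_{AR}$ and every channel $\Lambda$
$$
|q_\Lambda(x)-q_\Lambda(\Pi x)-q_\Lambda(\Pi^\perp x)|\le2m\,S_\P(x).
$$
\end{lemma}

\emph{Proof.} Suppose that $x=\sum_zQ_zx$ for finitely many mutually orthogonal projectors $Q_z$ on one party $A_i$. Put $S=S(\{\|Q_zx\|^2\})$. We claim that
\begin{equation}\label{one-step}
\Bigl|q_\Lambda(x)-\sum_zq_\Lambda(Q_zx)\Bigr|\le mS .
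\end{equation}
By truncation with projectors commuting with the $Q_z$, we may assume that $A$ is finite-dimensional.

Attach a register $Z$ to $A_i$ and pass to the vector $\sum_zQ_zx\otimes|z\rangle$. This is a local isometry, so it does not change QCMI. The entropy of $Z$ equals $S$. After applying $\Lambda$ and discarding $Z$ we obtain the operator $\omega=\sum_z\id_A\otimes\Lambda(Q_z\pr{x}Q_z)$. By (Q2), with $A_i$ taken as the last party,
$$
0\le2q_\Lambda(x)-J(\omega)=I(Z\!:\!A\setminus A_i\,|A_iC)\le2S .
$$
Repeated use of (Q3) and the grouping rule gives
$$
-S\le J(\omega)-2\sum_zq_\Lambda(Q_zx)\le(m-1)S .
$$
These two estimates prove (\ref{one-step}).

Apply (\ref{one-step}) at each step of the construction of $\P$. By the grouping rule the errors add up to give
$$
\Bigl|q_\Lambda(x)-\sum_{P\in\P}q_\Lambda(Px)\Bigr|\le mS_\P(x).
$$
Use this for $x$, $\Pi x$ and $\Pi^\perp x$, and note that $S_\P(\Pi x)+S_\P(\Pi^\perp x)\le S_\P(x)$. $\square$\medskip

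The next argument is the one used to bound the entanglement of superpositions in \cite{LPS,Gour}, applied here to QCMI.

\begin{lemma}\label{l-negl}
If $x_n$ is a bounded sequence of vectors and $y_n$ is negligible, then
$$
E(x_n+y_n)\simeq E(x_n)\quad\textrm{and}\quad M(x_n+y_n)\simeq M(x_n).
$$
\end{lemma}

\emph{Proof.} Choose positive $t_n\to0$ with $(\|y_n\|^2+M(y_n))/t_n\to0$. The vectors $z_n=t_n^{1/2}x_n-t_n^{-1/2}y_n$ tend to zero, and
$$
\pr{x_n+y_n}+\pr{z_n}=(1+t_n)\pr{x_n}+(1+t_n^{-1})\pr{y_n}.
$$
Apply $\id_A\otimes\Lambda$, use (Q3) on both sides and drop the term $q_\Lambda(z_n)\ge0$. This gives
\begin{align*}
q_\Lambda(x_n+y_n)\le{}&(1+t_n)q_\Lambda(x_n)+(1+t_n^{-1})M(y_n)+\tfrac12S\bigl(\|x_n+y_n\|^2,\|z_n\|^2\bigr)\\
&+\tfrac{m-1}2S\bigl((1+t_n)\|x_n\|^2,(1+t_n^{-1})\|y_n\|^2\bigr).
\end{align*}
The last three terms do not depend on $\Lambda$ and tend to zero. Taking the infimum or the supremum over $\Lambda$ proves both relations with ``$\lesssim$''. For the converse, replace $x_n$ and $y_n$ by $x_n+y_n$ and $-y_n$. $\square$

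\section{Lower semicontinuity of the loss of entanglement under local channels}

For a product $\Phi=\Phi_1\otimes\dots\otimes\Phi_m$ of channels $\Phi_i:A_i\to B_i$, define the \emph{loss of entanglement}
$$
\Delta_E(\rho,\Phi)\doteq E(\rho)-E(\Phi(\rho))\in[0,+\infty]
$$
whenever $E(\Phi(\rho))<+\infty$. The following is the counterpart for $E$ of Theorems 2A and 3A in \cite{LSC}.

\begin{theorem}\label{th-loss}
Let states $\rho^n$ converge to a state $\rho^0\in\S_E$. For each $i$ let channels $\Phi_i^n:A_i\to B_i$ converge strongly to a channel $\Phi_i^0$. Put $\Phi^n=\Phi_1^n\otimes\dots\otimes\Phi_m^n$ and $\sigma^n=\Phi^n(\rho^n)$.\smallskip

\noindent{\rm A)} We have $E(\sigma^n)+E(\rho^0)\lesssim E(\rho^n)+E(\sigma^0)$. In particular,
\begin{equation}\label{dj-mon}
\jump\{E(\sigma^n)\}\le\jump\{E(\rho^n)\}.
\end{equation}

\noindent{\rm B)} Let all the $E(\sigma^n)$ be finite. If either $\sup_nE(\sigma^n)<+\infty$ or all the entropies $H(\sigma^0_{B_i})$ are finite, then
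$$
\liminf_{n\to+\infty}\Delta_E(\rho^n,\Phi^n)\ge\Delta_E(\rho^0,\Phi^0).
$$

\noindent{\rm C)} Inequality (\ref{dj-mon}) remains valid if the $\Phi_i^n$ are strongly converging quantum operations. In this case also $\liminf_nE(\sigma^n)\ge E(\sigma^0)$.
\end{theorem}

Part B implies that for every finite $c$ the function $\Delta_E$ is lower semicontinuous on the set of pairs $(\rho,\Phi)$ with $\rho\in\S_E$ and $E(\Phi(\rho))\le c$. No part of the theorem restricts the mutual information of the states $\rho^n$ with $n\ge1$.\smallskip

\emph{Proof.} A) As in \cite{LSC}, we first reduce the channels to partial traces. By \cite[Theorem 2B]{CSR}, strongly converging channels have strongly converging Stinespring isometries with a common environment. Let $V_i^n:\H_{A_i}\to\H_{B_iD_i}$ be such isometries for $\Phi_i^n$. Take converging purifications $\varphi_n\in\H_{AR}$ of the states $\rho^n$. Then the vectors
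$$
\psi_n=(V_1^n\otimes\dots\otimes V_m^n\otimes\one_R)\varphi_n\in\H_{BDR}
$$
converge to $\psi_0$, where $B=B_1\dots B_m$ and $D=D_1\dots D_m$.

A vector $x\in\H_{BDR}$ can be read in two ways. Let $E^{\rm in}(x)$ be its entanglement for the parties $B_iD_i$ with purifying system $R$. Let $E^{\rm out}(x)$ be its entanglement for the parties $B_i$ with purifying system $DR$. By (E2),
$$
E^{\rm out}(x)\le E^{\rm in}(x),\qquad E^{\rm in}(\psi_n)=E(\rho^n),\qquad E^{\rm out}(\psi_n)=E(\sigma^n).
$$
In both readings $\psi_0$ purifies a state in $\S_E$.

Construct the projectors $\Pi_n$ on $\H_B$ for the \emph{output} reading, and put $T_n=E^{\rm out}(\Pi_n^\perp\psi_n)$. Theorem \ref{th-split}A gives
\begin{equation}\label{out}
E(\sigma^n)\simeq E(\sigma^0)+T_n .
\end{equation}
The partition $\P(s_n)$, tensored with $\one_D$, is also a local partition for the parties $B_iD_i$. Its entropy at $\psi_n$ is unchanged. So Lemma \ref{l-part} and (\ref{choice}) imply
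$$
E^{\rm in}(\Pi_n\psi_n)+E^{\rm in}(\Pi_n^\perp\psi_n)\le E(\rho^n)+o(1).
$$
The second term on the left is at least $T_n$. Since $\Pi_n\psi_n\to\psi_0$, the lower limit of the first term is at least $E(\rho^0)$, by (\ref{tail}) in the input reading. Thus
\begin{equation}\label{in}
E(\rho^0)+T_n\le E(\rho^n)+o(1).
\end{equation}
Relations (\ref{out}) and (\ref{in}) prove A.\smallskip

B) If $E(\sigma^n)$ is bounded, then (\ref{out}) gives $E(\sigma^n)\le E(\sigma^0)+T_n+o(1)$. If the marginal entropies of $\sigma^0$ are finite, the same inequality holds by Theorem \ref{th-split}B. In both cases $T_n$ is finite for large $n$ by (\ref{out}). Combining this inequality with (\ref{in}) proves B.\smallskip

C) Complete each operation to the channel
$$
\Psi_i^n(\varrho)=\Phi_i^n(\varrho)\oplus\bigl(\Tr\varrho-\Tr\Phi_i^n(\varrho)\bigr)
$$
with output space $\H_{B_i}\oplus\mathbb{C}$. These channels converge strongly. The state $\Psi_1^n\otimes\dots\otimes\Psi_m^n(\rho^n)$ is a direct sum of $2^m$ operators $\sigma_z^n$ singled out by local measurements, and one of them is $\sigma^n$. Its entanglement is therefore $\sum_zE(\sigma_z^n)$, and part A gives
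$$
\limsup_{n\to+\infty}\sum_z\bigl[E(\sigma_z^n)-E(\sigma_z^0)\bigr]\le\jump\{E(\rho^n)\}.
$$
By (Q3) and (E2), each $\sigma_z^0$ is zero or a multiple of a state in $\S_E$. By (\ref{tail}), each term of the sum has a nonnegative lower limit. Hence the upper limit of each term is at most $\jump\{E(\rho^n)\}$. $\square$

\begin{remark}
In parts A and B the finiteness of $I(\rho^0)$ served only to make $I(\sigma^0)$ finite and to make $E$ lower semicontinuous at the dilated input state. The bipartite entanglement of formation is lower semicontinuous everywhere \cite{MSZ}. So for this measure parts A and B require only that $E_F(\rho^0)$ and $I(\sigma^0)$ be finite.
\end{remark}

\section{Applications}

\subsection{Preservation of convergence}

Theorem \ref{th-loss}C has the following immediate consequence. For $E=E_{sq}$ it proves the conjecture from \cite{SE} at all limit states with finite mutual information, and it allows the operations to vary with $n$.

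\begin{corollary}\label{c-pres}
Let $\rho^n\to\rho^0\in\S_E$ and $E(\rho^n)\to E(\rho^0)$. Then
$$
\lim_{n\to+\infty}E(\Phi_1^n\otimes\dots\otimes\Phi_m^n(\rho^n))=E(\Phi_1^0\otimes\dots\otimes\Phi_m^0(\rho^0))
$$
for arbitrary local operations $\Phi_i^n$ converging strongly to operations $\Phi_i^0$.
\end{corollary}

Unlike Propositions 4 and 5 in \cite{LSC}, this requires neither convergence of the mutual information nor finiteness of any entropy. Although mixing can reduce $E$ by an unbounded amount (Example \ref{ex-flower}), it also preserves convergence.

\begin{corollary}
Let $\rho^n\to\rho^0\in\S_E$ and $\sigma^n\to\sigma^0\in\S_E$, and let $p_n\to p_0$ in $[0,1]$. If $E(\rho^n)\to E(\rho^0)$ and $E(\sigma^n)\to E(\sigma^0)$, then
$$
\lim_{n\to+\infty}E(p_n\rho^n+(1-p_n)\sigma^n)=E(p_0\rho^0+(1-p_0)\sigma^0).
$$
\end{corollary}

\emph{Proof.} Consider the states $p_n\rho^n\otimes\pr{0}+(1-p_n)\sigma^n\otimes\pr{1}$, with the flag held by $A_1$. Their entanglement is $p_nE(\rho^n)+(1-p_n)E(\sigma^n)$, and their limit lies in $\S_E$ by (Q3). Apply Corollary \ref{c-pres} to the channel that discards the flag. $\square$\medskip

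The projectors in (\ref{tail}) are the same for all three measures. So the inequalities between the measures pass to their jumps.

\begin{corollary}
If $\rho^n\to\rho^0$, where $I(\rho^0)$ and $E_F(\rho^0)$ are finite, then
$$
\jump\{E_{sq}(\rho^n)\}\le\jump\{E_{csq}(\rho^n)\}\le\jump\{E_F(\rho^n)\}.
$$
In particular, $E_F(\rho^n)\to E_F(\rho^0)$ implies $E_{sq}(\rho^n)\to E_{sq}(\rho^0)$.
\end{corollary}

\subsection{An exact formula for the jump}

Let $\S_{\rm h}$ be the set of states $\rho$ satisfying at least one of the following conditions:
\begin{itemize}
\item at least $m-1$ of the entropies $H(\rho_{A_i})$ are finite;
\item $H(\rho)$ and $I(\rho)$ are finite.
\end{itemize}
By (\ref{M-bounds}), $\S_{\rm h}\subseteq\S_E$ for each of the three measures. On this set the projectors can be removed from the splitting theorem.

\begin{theorem}\label{th-BL}
Let $\rho^0\in\S_{\rm h}$.\smallskip

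\noindent{\rm A)} If vectors $\psi_n$ converge to a purification $\psi_0$ of $\rho^0$, then
$$
E(\psi_n)\simeq E(\psi_0)+E(\psi_n-\psi_0).
$$

\noindent{\rm B)} If $\rho^n\to\rho^0$ and $\delta^n=(\sqrt{\rho^n}-\sqrt{\rho^0})^2$, then $E(\rho^n)\simeq E(\rho^0)+E(\delta^n)$. In particular, formula (\ref{intro-BL}) holds, and
$$
\lim_{n\to+\infty}E(\rho^n)=E(\rho^0)\quad\Leftrightarrow\quad\lim_{n\to+\infty}E(\delta^n)=0 .
$$
\end{theorem}

\emph{Proof.} In the notation of the proof of Theorem \ref{th-split},
$$
\Pi_n^\perp\psi_n=w_n-\Pi_nw_n+\Pi_n^\perp\psi_0,
$$
and $\Pi_nw_n$ is negligible. By Theorem \ref{th-split}A and Lemma \ref{l-negl}, it suffices to show that $\Pi_n^\perp\psi_0$ is negligible too.

Let $X$ be one of the systems $A_1,\dots,A_m,R$ with $H(\rho_X^0)<+\infty$. Then $\mathbb{E}N_X<+\infty$. Nonnegativity of the relative entropy and dominated convergence give
$$
H_X(\Pi_n^\perp\psi_0)\le\langle\Pi_n^\perp\psi_0|(-\log\rho_X^0)|\Pi_n^\perp\psi_0\rangle\le\mathbb{E}\bigl[N_X\,1_{\{N>s_n\}}\bigr]\to0 .
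$$
If $m-1$ marginal entropies are finite, then $M(\Pi_n^\perp\psi_0)\to0$ by the first bound in (\ref{M-bounds}). If $H(\rho^0)=H(\rho_R^0)$ is finite, the same follows from the second bound and (\ref{tail0}). This proves A. Part B is part A for the square root purifications. $\square$\medskip

For instance, let $\rho^0\in\S_{\rm h}$, and let $\tau^n$ be any countable sums of positive product operators with $\Tr\tau^n\to0$. Then $E$ converges along the states proportional to $(\sqrt{\rho^0}+\sqrt{\tau^n})^2$, however fast the classical correlations in $\tau^n$ grow.

Since the map $\psi\mapsto V\psi$ is linear, Theorem \ref{th-BL} turns inequalities for entanglement into inequalities for jumps. In particular, it extends (\ref{dj-mon}) to a fixed LOCC channel.

\begin{corollary}
{\rm A)} Let $\Phi$ be a channel between multipartite systems such that $E(\Phi(\sigma))\le E(\sigma)$ for all $\sigma$. If $\rho^n\to\rho^0$ and both $\rho^0$ and $\Phi(\rho^0)$ lie in $\S_{\rm h}$, then
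$$
\jump\{E(\Phi(\rho^n))\}\le\jump\{E(\rho^n)\}.
$$

\noindent{\rm B)} If $\rho^n_{XYZ}\to\rho^0_{XYZ}$ and $H(\rho_X^0)<+\infty$, then the jumps of the bipartite squashed entanglement are monogamous:
$$
\jump\{E_{sq}(X\!:\!Y)_{\rho^n}+E_{sq}(X\!:\!Z)_{\rho^n}\}\le\jump\{E_{sq}(X\!:\!YZ)_{\rho^n}\}.
$$
\end{corollary}

\emph{Proof.} Let $\psi_n$ be the square root purifications, so that $\psi_n-\psi_0$ purifies $\delta^n$.

A) Let $V$ be a Stinespring isometry of $\Phi$. Then $V\psi_n$ purifies $\Phi(\rho^n)$ and $V\psi_n-V\psi_0$ purifies $\Phi(\delta^n)$. By Theorem \ref{th-BL}A the two jumps equal $\limsup_nE(\Phi(\delta^n))$ and $\limsup_nE(\delta^n)$.

B) The same vectors purify the marginals of $\rho^n$ and $\delta^n$ on $XY$ and $XZ$. Apply Theorem \ref{th-BL}A to the three bipartite systems. Then use, at $\delta^n$, the inequality $E_{sq}(X\!:\!Y)+E_{sq}(X\!:\!Z)\le E_{sq}(X\!:\!YZ)$ of \cite{KW}, which holds in infinite dimensions by \cite[Proposition 2B]{SE}. $\square$\medskip

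The restriction on the limit state in Theorem \ref{th-BL} cannot simply be dropped.

\begin{example}\label{ex-fail}
For each $n\ge1$ take flower states $\varrho_\pm^n$ from Example \ref{ex-flower} of rank so large that $p_n\doteq1/E(\varrho_+^n)\le2^{-n}$. Place them in mutually orthogonal local subspaces, all orthogonal to a vector $|0\rangle$. Put
$$
\rho^0=\Bigl(1-\sum_np_n\Bigr)\pr{00}+\sum_n\frac{p_n}2(\varrho_+^n+\varrho_-^n).
$$
Let $\rho^n$ be obtained from $\rho^0$ by replacing the $n$-th term of the last sum by $p_n\varrho_+^n$. Then $\rho^n\to\rho^0$, $E(\rho^0)=0$ and $E(\rho^n)=1$. So the jump equals $1$. On the other hand,
$$
\bigl(\sqrt{\rho^n}-\sqrt{\rho^0}\bigr)^2=p_n\bigl(\tfrac32-\sqrt2\bigr)(\varrho_+^n+\varrho_-^n)+p_n(\sqrt2-1)\varrho_-^n .
$$
By (E1) the entanglement of this operator is at most $\sqrt2-1$. Thus (\ref{intro-BL}) fails for each of the three measures.
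\end{example}

The limit state in Example \ref{ex-fail} has infinite mutual information. We do not know whether Theorem \ref{th-BL} holds on all of $\S_E$, whether the additional assumption in Theorem \ref{th-loss}B is necessary, or whether Corollary \ref{c-pres} holds at limit states with infinite mutual information.

\end{document}
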